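# On the error exponents of bootstrap confidence limits in nonregular problems

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 60F10, 62G09, 62G15.

*Key words and phrases.* Moderate deviations, bootstrap method, cube root asymptotics, isotonic regression.

**Summary.** We determine how often bootstrap confidence limits miss their target in problems where the bootstrap is inconsistent. The distribution is fixed, and the nominal level $\alpha_n$ tends to zero with $\log(1/\alpha_n)=o(n)$. Consider a bounded monotone density, or a monotone regression with bounded responses, at an interior point where the derivative is positive. The basic limit errs with probability $\alpha_n^{\sqrt5-2+o(1)}$ for the value of the function, and $\alpha_n^{1/8+o(1)}$ for the point where it crosses a given level. In both problems the percentile limit errs with probability $\alpha_n^{\kappa_0+o(1)}$, where $\kappa_0\approx1.2706$ is given explicitly. The proofs rest on a general variational theorem. It also gives exponents for directionally differentiable functionals on bounded VC classes, and bounds for multidimensional cube root estimators.

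**1. Introduction.** Let $X_1,\dots,X_n$ be i.i.d. observations with distribution $P$ on a measurable space $S$, and let $\hat P_n$ be their empirical measure. Let $P_n^*$ be the empirical measure of $n$ independent draws from $\hat P_n$. A real parameter $\theta$ is estimated by $T(\hat P_n)$. Denote by $q_n^-$ and $q_n^+$ any quantiles of orders $\alpha_n$ and $1-\alpha_n$ of the conditional distribution of $T(P_n^*)$. The *percentile* interval is $[q_n^-,q_n^+]$, and the *basic* interval is $[2T(\hat P_n)-q_n^+,\,2T(\hat P_n)-q_n^-]$. Their lower limits err with probabilities
$$\pi_n^{\rm per}=\Pr(q_n^->\theta),\qquad \pi_n^{\rm bas}=\Pr(2T(\hat P_n)-q_n^+>\theta).$$
Upper limits are treated by passing to $-T$. Throughout the paper $P$ is fixed and
$$a_n=\log(1/\alpha_n)\to\infty,\qquad a_n/n\to0. \tag{1.1}$$
We say that a limit has *error exponent* $\kappa$ if $\log\pi_n/\log\alpha_n\to\kappa$. An exact confidence limit has exponent 1.

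Ermakov (1996) studied the joint large and moderate deviations of $\hat P_n$ and $P_n^*$, in order to compare the tails of $T(P_n^*)-T(\hat P_n)$ and $T(\hat P_n)-T(P)$. He found that they agree for norms, which are not differentiable, and disagree for higher powers of norms. This suggests that the failure of the bootstrap can be measured on the scale of moderate deviations. A joint deviation principle does not by itself measure it, because an error of a confidence limit is an event defined by a small *conditional* probability. Joint and conditional principles are given in Barbe and Bertail (1995), Chaganty (1997) and Ermakov (2015). Robinson and Skovgaard (1998) bound the relative errors of the bootstrap for smooth functions of means.

Two classes of problems supply standard examples of bootstrap inconsistency. The first consists of directionally differentiable functionals (Dümbgen (1993), Fang and Santos (2019)). The second consists of the cube root estimators of Kim and Pollard (1990); see Abrevaya and Huang (2005), Kosorok (2008), and Sen, Banerjee and Woodroofe (2010).

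In the second class, simulations show that basic intervals undercover badly while percentile intervals overcover (Léger and MacGibbon (2006)). In monotone regression, Chakraborty and Ghosal (2021) and Groeneboom and Jongbloed (2023) expressed the limiting coverage of credible and percentile intervals through two Brownian motions and evaluated it numerically. Moderate deviations of the monotone estimators themselves were obtained by Gao, Xiong and Zhao (2018). We know of no earlier determination of the size of either coverage effect at small levels.

Our main result, Theorem 4.1, gives the following exponents. It concerns a bounded monotone density or a monotone regression with bounded responses, at an interior point with positive derivative, under conditions C1 or C2 below.

| Estimated quantity | Basic limit | Percentile limit |
|---|---|---|
| value of the function | $\sqrt5-2$ | $\kappa_0\approx1.2706$ |
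| point where it crosses a given level | $1/8$ | $\kappa_0\approx1.2706$ |

The constants do not depend on $P$, and they hold in the whole zone (1.1). Both intervals have asymptotically the same length as the interval built from the true quantiles of the estimator. Hence, after its level is adjusted, the inconsistent percentile interval is shorter than that ideal interval and has the same error exponent (Theorem 4.2).

Section 2 reduces the error probabilities to variational problems in a Hilbert space. Section 3 solves these problems for directionally differentiable functionals, and Section 4 treats cube root estimators. The proofs are in Sections 5 and 6. The hardest is the computation of $\kappa_0$, a nonconvex problem that becomes convex after a change of variables. All the error asymptotics are logarithmic, and none is claimed to be uniform in $P$.

We write $Qf=\int f\,dQ$, $x_+=\max(x,0)$, and $\chi(A)$ for the indicator of $A$. The letters $C,c$ denote positive constants. Estimators are assumed measurable, and suprema of empirical processes are assumed to reduce to countable sets.

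**2. Error exponents of bootstrap confidence limits.** Let $\psi_{n,t}$, $t\in\mathcal T$, be measurable functions on $S$. They define local coordinates
$$\Psi_n(Q)=\{(Q-P)\psi_{n,t}\}_{t\in\mathcal T}\in\ell^\infty(\mathcal T).$$
Let $H$ be a Hilbert space with norm $\|\cdot\|$, and let $\{k_t:t\in\mathcal T\}$ be a relatively compact subset of $H$. For $z\in H$ put $\tilde z=\{\langle z,k_t\rangle\}_{t\in\mathcal T}$. This map sends closed balls of $H$ onto compact subsets of $\ell^\infty(\mathcal T)$.

We call $Q_n$ a *$z$-sequence* if $\|\Psi_n(Q_n)-\tilde z\|_\infty\to0$ and each $Q_n$ is either $P$ or the empirical measure of some $n$ points of $S$. Such a sequence may be indexed by any infinite set of integers. Let $\hat Q_n$ be the empirical measure of $n$ independent draws from $Q_n$.

Assume that

A1. We have $a_nn^{-1}\sup_{t,x}|\psi_{n,t}(x)|\to0$. For every $z\in H$ and every $z$-sequence,
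$$\sup_{s,t}\Big|\frac{2a_n}{n}{\rm Cov}_{Q_n}(\psi_{n,s},\psi_{n,t})-\langle k_s,k_t\rangle\Big|\to0,\qquad E\|\Psi_n(\hat Q_n)-\Psi_n(Q_n)\|_\infty\to0.$$

A2. There are numbers $b_n>0$ and real functions $\tau^-\le\tau^+$ on $H$ with the following property. For every $z$-sequence of empirical measures, all limit points of $(T(Q_n)-\theta)/b_n$ in $[-\infty,\infty]$ lie in $[\tau^-(z),\tau^+(z)]$.

Two functions are allowed in A2 because, in the cube root problems, the limiting functional is discontinuous at the extremal points. Define
$$\begin{aligned}
\Omega^{\rm out}_{\rm bas}&=\{z:\ \tau^-(z+w)\le2\tau^+(z)\text{ for all }\|w\|<1\},\\
\Omega^{\rm in}_{\rm bas}&=\{z:\ \text{for some }r>1,\ \tau^+(z+w)<2\tau^-(z)\text{ for all }\|w\|\le r\},\\
\Omega^{\rm out}_{\rm per}&=\{z:\ \tau^+(z+w)\ge0\text{ for all }\|w\|<1\},\\
\Omega^{\rm in}_{\rm per}&=\{z:\ \text{for some }r>1,\ \tau^-(z+w)>0\text{ for all }\|w\|\le r\}.
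\end{aligned}$$
For $\Omega\subset H$ put $\rho^2(\Omega)=\inf\{\|z\|^2:z\in\Omega\}$, with $\rho^2(\emptyset)=\infty$.

**Theorem 2.1.** *Assume* (1.1), A1 *and* A2. *Then, for each of the two methods,*
$$\rho^2(\Omega^{\rm out})\le\liminf_{n\to\infty}\frac{\log\pi_n}{\log\alpha_n}\le\limsup_{n\to\infty}\frac{\log\pi_n}{\log\alpha_n}\le\rho^2(\Omega^{\rm in}).$$

*Remark.* The sample takes the position $z$ with probability about $\alpha_n^{\|z\|^2}$. The bootstrap at level $\alpha_n$ then explores the unit ball around $z$. The exponent is the cost of the cheapest $z$ for which this whole ball misleads. In the joint principle of Ermakov (1996), by contrast, one minimizes the sum $\|z\|^2+\|w\|^2$.

**3. Directionally differentiable functionals.** Let $\mathcal F$ be a uniformly bounded VC-subgraph class. Let $H=\{z\in L_2(P):Pz=0\}$ and $\theta=T(P)$. We assume the following.

B. There is a function $\phi$ on $H$, positively homogeneous of degree $\gamma>0$ and continuous in the seminorm $\sup_{f\in\mathcal F}|P(zf)|$, such that
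$$\epsilon_n^{-\gamma}(T(Q_n)-T(P))\to\phi(z)$$
whenever $\epsilon_n>0$, $\epsilon_n\to0$ and $\sup_{f\in\mathcal F}|\epsilon_n^{-1}(Q_n-P)f-P(zf)|\to0$.

For $\gamma=1$ this is Hadamard directional differentiability. Local extrema of $\phi$ are understood in the norm of $H$.

**Theorem 3.1.** *Assume* (1.1) *and* B.

*i. Suppose either that $\gamma\le1$ and $\phi$ takes a positive value, or that no zero of $\phi$ is a local maximum. Then the basic lower limit has error exponent $(2^{1/\gamma}-1)^{-2}$.*

*ii. Suppose that no zero of $\phi$ is a local minimum. Then the percentile lower limit has error exponent*
$$\inf\{\|z\|^2:{\rm dist}(z,\{\phi\le0\})\ge1\}\in[1,\infty].$$

Thus, when $\gamma=1$ and $\phi$ takes a positive value, the basic lower limit has the correct exponent, however nonlinear $\phi$ may be.

*Example 3.1. Norms and minima.* Let $T(Q)=N^\gamma(Q-P)$, where $N$ is a continuous seminorm on $\ell^\infty(\mathcal F)$ that does not vanish identically on $H$. Part i applies. It gives the exponent 1 for the Kolmogorov distance and $3+2\sqrt2$ for the omega-square functional.

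Now let $T$ be the minimum of the means of $d$ bounded, nondegenerate, uncorrelated variables with equal expectations. Both basic limits have exponent 1. The lower and upper percentile limits have exponents $d$ and 1.

**4. Cube root estimators.** Let $m$ be a bounded nondecreasing function on $(0,1)$. Let $x_0\in(0,1)$, and suppose that $m'(x_0)>0$ exists. Put $m_0=m(x_0)$. We consider two models.

C1. The observations are pairs $(X,Y)$ with $Y$ bounded and $E(Y|X=x)=m(x)$. The density $g$ of $X$ on $(0,1)$ is bounded away from $0$ and $\infty$ and is continuous at $x_0$. Also ${\rm Var}(Y|X=x)\to\sigma^2>0$ as $x\to x_0$.

C2. The observations have density $m$ on $(0,1)$.

For $0\le x\le1$ put
$$V_Q(x,a)=Q\big((Y-a)\chi(X\le x)\big)\ \text{ under C1},\qquad V_Q(x,a)=Q(X\le x)-ax\ \text{ under C2}.$$

Let $T_1(Q)$ be the value at $x_0$ of any isotonic least squares estimator under C1. Under C2, let it be the left slope at $x_0$ of the greatest convex minorant of the distribution function of $Q$ on $[0,1]$; this is the Grenander estimator. In both cases $T_1$ estimates $m_0$.

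When $m_0$ is known, let $T_2(Q)$ be any point at which $V_Q(\cdot,m_0)$ or its left limit attains the infimum. It estimates $x_0$.

To define the percentile constant, put
$$u=1-\frac{3\beta}4-\frac1{4\beta},\qquad \mu=\frac{\sqrt{3+4u^2}-4u}{3},$$
and let $\beta\in(0.809,0.810)$ be a root of
$$2\mu^2(\mu+2u)=\beta(1-\beta^2). \tag{4.1}$$
A root exists, since the difference of the two sides is about $-1.10\cdot10^{-3}$ and $3.06\cdot10^{-4}$ at the ends of this interval. Set
$$\kappa_0=\frac34+\frac12\log\frac\beta\mu+\frac{2u}{3\mu}+\frac1{12\beta^2}. \tag{4.2}$$
Numerically, $\beta\approx0.80978$, $u\approx0.08394$, $\mu\approx0.46814$ and $\kappa_0\approx1.2706$.

**Theorem 4.1.** *Assume* (1.1) *and either* C1 *or* C2. *The lower and upper basic limits have error exponent $\sqrt5-2$ for $T_1$ and $1/8$ for $T_2$. The lower and upper percentile limits have error exponent $\kappa_0$ for both estimators.*

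*Remark.* Both estimators have Chernoff's limit distribution, yet their basic exponents differ. The exponent is therefore not determined by the limit law. Nor is it the value $(2^{3/2}-1)^{-2}\approx0.299$ that Theorem 3.1 would suggest for the rate $n^{-1/3}$.

*Example 4.1.* Under C1 with binary $Y$, $T_1$ is the maximum likelihood estimator in the current status model. If $m_0=1/2$, then $T_2$ is the maximum score estimator of a threshold, that is, the threshold with the fewest misclassifications.

Call *ideal* the interval $[T(\hat P_n)-t_n^+,\,T(\hat P_n)-t_n^-]$, where $t_n^-$ and $t_n^+$ are the true quantiles of $T(\hat P_n)-\theta$ of orders $\alpha_n$ and $1-\alpha_n$. Consistent modifications of the bootstrap, such as that of Cattaneo, Jansson and Nagasawa (2020), are designed to approximate this interval.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, let $\kappa$ be the exponent of one of the bootstrap intervals. The ratio of its length to the length of the ideal interval tends to 1 in probability. If it is computed at the nominal level $\alpha_n^{1/\kappa}$, its limits err with probability $\alpha_n^{1+o(1)}$, and the ratio tends to $\kappa^{-1/3}$ in probability.*

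The factor $\kappa^{-1/3}$ is about $0.923$ for the percentile interval. For the basic interval it is $(1+\sqrt5)/2$ for $T_1$ and $2$ for $T_2$.

The same constants govern the limit laws that arise at a fixed level. Let $W_1,W_2$ be independent two-sided Brownian motions. Let $S_1$ minimize $W_1(t)+t^2$, and let $S_2$ minimize $W_1(t)+W_2(t)+t^2$.

**Theorem 4.3.** *As $\alpha\to0$,*
$$\Pr\{\Pr(S_2\le0\,|\,W_1)\le\alpha\}=\alpha^{\kappa_0+o(1)},\qquad \Pr\{\Pr(S_2\ge2S_1\,|\,W_1)\le\alpha\}=\alpha^{1/8+o(1)}.$$

The first relation gives the tail of the distribution that Chakraborty and Ghosal (2021) tabulated to recalibrate their credible intervals.

In higher dimensions we obtain bounds only. Let $\varphi_\vartheta$, $\vartheta\in\Theta\subset R^d$, be uniformly bounded criterion functions, and let $\vartheta_0$ be an interior point of $\Theta$. Put $f_t=\varphi_{\vartheta_0+t}-\varphi_{\vartheta_0}$ if $\vartheta_0+t\in\Theta$, and $f_t=0$ otherwise.

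D1. The class $\{f_t\}$ is VC-subgraph, and $P\sup_{|t|\le R}|f_t|\le CR$ for all $R>0$.

D2. We have $Pf_t=-t^\top\Sigma t/2+o(|t|^2)$ as $t\to0$, with $\Sigma$ positive definite, and $Pf_t\le-c|t|^2$ whenever $\vartheta_0+t\in\Theta$. As $\delta\downarrow0$, $\delta^{-1}Pf_{\delta s}f_{\delta t}\to\langle e_s,e_t\rangle$ locally uniformly. Here $t\mapsto e_t$ is a continuous map whose values span a dense subspace of a Hilbert space $H$.

D3. For $t\ne0$, the function $s\mapsto\langle e_s,e_t\rangle$ is maximal at $s=t$, and all its maximizers have the form $\lambda t$ with $\lambda\ge1$.

D1 and D2 are conditions of the type used by Kim and Pollard (1990). For the maximum score estimator the kernel has the form
$$\langle e_s,e_t\rangle=\int\min(|x^\top s|,|x^\top t|)\,\chi(x^\top s\cdot x^\top t>0)\,\nu(dx),$$
and D3 holds if $\nu$ has support $R^d$.

Let $\hat\vartheta(Q)$ maximize $Q\varphi_\vartheta$ to within $1/n$. Fix $l\ne0$, and put $T=l^\top\hat\vartheta$ and $\theta=l^\top\vartheta_0$.

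**Theorem 4.4.** *Assume* (1.1) *and* D1–D3. *Then*
$$\limsup_{n\to\infty}\frac{\log\pi_n^{\rm bas}}{\log\alpha_n}\le(2^{3/2}-1)^{-2}<0.3,\qquad \liminf_{n\to\infty}\frac{\log\pi_n^{\rm per}}{\log\alpha_n}\ge1.$$

**5. Proofs of Theorems 2.1 and 3.1.** We use two known inequalities for $Z=\sup_f|(\hat Q_n-Q_n)f|$.

If $|f|\le U$ and ${\rm Var}_{Q_n}f\le v$ for all $f$ in the class, then Talagrand's inequality (see Bousquet (2002)) gives
$$\Pr(Z>2EZ+x)\le\exp\{-cn\min(x^2/v,\ x/U)\}. \tag{5.1}$$
Suppose the class has an envelope $F$, and its covering numbers in $L_2(Q)$ at radius $\epsilon(QF^2)^{1/2}$ are at most $C\epsilon^{-C}$ for all $Q$. Then
$$EZ\le C(Q_nF^2/n)^{1/2}. \tag{5.2}$$
This applies to VC-subgraph classes, and to pairwise products from a bounded VC-subgraph class (van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1).

*Proof of Theorem 2.1. Step 1.* Let $Q_n$ be a $z$-sequence and $\xi_n=\Psi_n(\hat Q_n)-\Psi_n(Q_n)$. We claim that, for all $w\in H$ and $\epsilon,r>0$,
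$$\liminf a_n^{-1}\log\Pr(\|\xi_n-\tilde w\|_\infty<\epsilon)\ge-\|w\|^2, \tag{5.3}$$
$$\limsup a_n^{-1}\log\Pr\Big(\inf_{\|w\|\le r}\|\xi_n-\tilde w\|_\infty\ge\epsilon\Big)\le-r^2. \tag{5.4}$$
The argument is the usual one for empirical processes (Wu (1994), Arcones (2003)).

By A1 and Taylor's formula, for every finite linear combination,
$$a_n^{-1}\log E\exp\Big\{a_n\sum\lambda_t\xi_n(t)\Big\}\to\frac14\Big\|\sum\lambda_tk_t\Big\|^2 .$$
The Gärtner–Ellis theorem (Dembo and Zeitouni (1998), Theorem 2.3.6) gives (5.3) and (5.4) on finite subsets of $\mathcal T$.

For $\eta>0$, choose a map $p:\mathcal T\to\mathcal T$ with finite range such that $\|k_t-k_{p(t)}\|\le\eta$ for all $t$. By A1 and (5.1),
$$\limsup a_n^{-1}\log\Pr(\|\xi_n-\xi_n\circ p\|_\infty>\epsilon/3)\le-c\epsilon^2/\eta^2 .$$
Also $\|\tilde w-\tilde w\circ p\|_\infty\le\eta\|w\|$. Taking $\eta$ small proves (5.3) and (5.4).

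*Step 2.* Put $T_n(Q)=(T(Q)-\theta)/b_n$. Condition A2 has the following neighborhood form. Given $z$ and $\epsilon>0$, for all large $n$ we have
$$\tau^-(z)-\epsilon<T_n(Q)<\tau^+(z)+\epsilon$$
whenever $Q$ is an empirical measure and $\Psi_n(Q)$ lies in a fixed small ball around $\tilde z$. Otherwise we could construct a $z$-sequence violating A2.

Let $Q_n$ be a $z$-sequence, and let $\bar q_n$ be any $(1-\alpha_n)$-quantile of $T_n(\hat Q_n)$. Then:

(a) If $\tau^-(z+w)>x$ for some $\|w\|<1$, then $\liminf\bar q_n>x$.

(b) If, for some $r>1$, $\tau^+(z+w)<x$ for all $\|w\|\le r$, then $\limsup\bar q_n<x$.

For (a), take $x'\in(x,\tau^-(z+w))$. By (5.3), $\Pr(T_n(\hat Q_n)>x')\ge\alpha_n^{\|w\|^2+o(1)}>\alpha_n$ for large $n$.

For (b), cover the compact set $\{\tilde z+\tilde w:\|w\|\le r\}$ by finitely many balls from the neighborhood form of A2. This gives $x'<x$ such that, for large $n$, $T_n<x'$ on a neighborhood of the set. By (5.4), $\Pr(T_n(\hat Q_n)\ge x')\le\alpha_n^{r^2+o(1)}<\alpha_n$.

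Applying (a) and (b) to $-T$ gives the corresponding statements for the $\alpha_n$-quantile.

*Step 3.* Given $\hat P_n=Q_n$, the measure $P_n^*$ is distributed as $\hat Q_n$.

Let $z\notin\Omega^{\rm out}$. By (a) and A2, along every $z$-sequence of samples the confidence limit is eventually strictly below $\theta$. Hence, for large $n$, no error occurs when $\Psi_n(\hat P_n)$ lies in a certain fixed ball around $\tilde z$. If $r^2<\rho^2(\Omega^{\rm out})$, finitely many such balls cover $\{\tilde z:\|z\|\le r\}$. Applying (5.4) with $Q_n=P$ gives $\pi_n\le\alpha_n^{r^2+o(1)}$.

Let $z\in\Omega^{\rm in}$. By (b) and A2, for large $n$ the limit is strictly above $\theta$ whenever $\Psi_n(\hat P_n)$ lies in a certain fixed ball around $\tilde z$. By (5.3), $\pi_n\ge\alpha_n^{\|z\|^2+o(1)}$. ∎

*Proof of Theorem 3.1.* Put $\epsilon_n=(2a_n/n)^{1/2}$. Take as coordinates the functions $f/\epsilon_n$, $f\in\mathcal F$, with $k_f=f-Pf$. Add the products $ff'$, $f,f'\in\mathcal F$, with $k=0$. Along a $z$-sequence the covariances of $\mathcal F$ converge uniformly to those under $P$. Together with (5.2) this gives A1. By B, A2 holds with $b_n=\epsilon_n^\gamma$ and $\tau^\pm=\phi$.

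i. Put $r_0=(2^{1/\gamma}-1)^{-1}$, and let $z\in\Omega^{\rm out}_{\rm bas}$. The choice $w=0$ shows that $\phi(z)\ge0$.

If $\phi(z)>0$, take $w$ parallel to $z$. This gives $(1+1/\|z\|)^\gamma\le2$, that is, $\|z\|\ge r_0$.

If $\phi(z)=0$, then $\phi\le0$ on the open unit ball around $z$. The second hypothesis excludes this. Under the first hypothesis the ball cannot contain $0$, so $\|z\|\ge1\ge r_0$.

Conversely, under either hypothesis $\phi$ has a positive maximum $M$ on the closed unit ball, attained at a unit vector $z_0$. If $\lambda>r_0$ and $r>1$ is close enough to 1, then
$$\phi(\lambda z_0+w)\le M(\lambda+r)^\gamma<2\phi(\lambda z_0)\qquad\text{for }\|w\|\le r.$$
So $\lambda z_0\in\Omega^{\rm in}_{\rm bas}$.

ii. By the hypothesis, $z\in\Omega^{\rm out}_{\rm per}$ exactly when ${\rm dist}(z,\{\phi\le0\})\ge1$. For such $z$, homogeneity gives $\lambda z\in\Omega^{\rm in}_{\rm per}$ for every $\lambda>1$. Since $\phi(0)=0$, we also have $\|z\|\ge1$. ∎

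**6. Proofs of Theorems 4.1–4.4.** We first verify A1 for local empirical processes. Put $\omega(t)=1+|t|^2$.

**Lemma 6.1.** *Let $\{f_t\}$ and $\{f'_t\}$, $t\in R^d$, be VC-subgraph classes. Let $|f_t|,|f'_t|\le G_R$ for $|t|\le R$, where the functions $G_R$ are uniformly bounded and $PG_R\le CR$. Suppose that $\delta^{-1}Pf_{\delta s}f_{\delta t}\to\varsigma\langle e_s,e_t\rangle$ locally uniformly as $\delta\downarrow0$, where $\varsigma>0$ and $t\mapsto e_t$ is continuous. Put $\delta=\delta_n=(2\varsigma a_n/n)^{1/3}$. Then* A1 *holds for the coordinates $f_{\delta t}/(\delta^2\omega(t))$, with $k_t=e_t/\omega(t)$, together with*
$$\frac{f_{\delta s}f_{\delta t}}{\delta\,\omega(s)\omega(t)},\qquad\frac{f'_{\delta t}}{\delta\,\omega(t)},\qquad\frac{G_{2^j\delta}}{4^j\delta}\quad(j=0,1,\dots),\qquad\text{with }k=0. \tag{6.1}$$

*Proof.* Since $\|e_t\|^2\le C|t|$, the set $\{k_t\}$ is relatively compact. All coordinates are bounded by $C\delta^{-2}$, and $a_n/(n\delta^2)\to0$.

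Along a $z$-sequence, the last coordinates in (6.1) give $Q_nG_{2^j\delta}\le C4^j\delta$. Hence $|Q_nf_{\delta t}|\le C\delta\omega(t)$. The first coordinates in (6.1) give
$$\frac{Q_nf_{\delta s}f_{\delta t}}{\delta\,\omega(s)\omega(t)}=\frac{Pf_{\delta s}f_{\delta t}}{\delta\,\omega(s)\omega(t)}+o(1)\to\varsigma\langle k_s,k_t\rangle .$$
The convergence is uniform because $P|f_{\delta s}f_{\delta t}|\le C\delta\min(|s|,|t|)$. The coordinates (6.1) have variances at most $C/\delta$, which are negligible after multiplication by $a_n/n$. This proves the covariance condition.

Finally, split the indices into dyadic shells according to $|t|$, or $\max(|s|,|t|)$ for products. By (5.2), the $j$th shell contributes at most
$$C(4^j\delta/n)^{1/2}/(4^j\delta^2)\le C2^{-j}a_n^{-1/2}$$
to the expected supremum. The sum over $j$ tends to zero. ∎

Along a $z$-sequence we therefore have, uniformly in $t$,
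$$\delta^{-2}(Q_n-P)f_{\delta t}=\langle z,e_t\rangle+o(\omega(t)),\qquad \delta^{-1}(Q_n-P)f'_{\delta t}=o(\omega(t)). \tag{6.2}$$

*Proof of Theorem 4.1. Step 1. The limiting functionals.* Let $f'_t=\chi(X\le x_0+t)-\chi(X\le x_0)$. Under C1 put
$$g_0=g(x_0),\qquad f_t=\frac{(Y-m_0)f'_t}{g_0m'(x_0)},\qquad\varsigma=\frac{\sigma^2}{g_0m'(x_0)^2}.$$
Under C2 put $g_0=1$, $f_t=f'_t/m'(x_0)$ and $\varsigma=m_0/m'(x_0)^2$. Lemma 6.1 applies with $G_R=C\chi(|X-x_0|\le R)$, $H=L_2(R)$ and $\langle z,e_t\rangle=\int_0^tz$.

For $z\in H$ write
$$y(s)=s+z(s),\qquad U_z(t)=\int_0^ty(s)\,ds .$$
Let $Q_n$ be a $z$-sequence. Fix a real $a$ and put $a'=m_0+m'(x_0)\delta a$. By (6.2),
$$\frac{V_{Q_n}(x_0+\delta t,a')-V_{Q_n}(x_0,a')}{g_0m'(x_0)\delta^2}\to U_z(t)-at \tag{6.3}$$
locally uniformly. Our assumptions imply $|m(x)-m_0|\ge c|x-x_0|$ on $(0,1)$. So, again by (6.2), the left side of (6.3) exceeds $ct^2$ when $n$ and $|t|$ are large and $x_0+\delta t\in[0,1]$.

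It follows that A2 holds for $T_2$ with $b_n=\delta_n$. Here $\tau^-(z)$ and $\tau^+(z)$ are the smallest and largest minimizers of $U_z$.

For $T_1$ we use the switching relation (Groeneboom and Jongbloed (2014), Section 3.8). It says that $T_1(Q)\ge a$ if $\inf_{x\ge x_0}V_Q(x,a)>\inf_xV_Q(x,a)$, and $T_1(Q)\le a$ if $\inf_{x\le x_0}V_Q(x,a)>\inf_xV_Q(x,a)$. By (6.3), A2 holds with $b_n=m'(x_0)\delta_n$. Now $\tau^-(z)$ and $\tau^+(z)$ are the left and right slopes at $0$ of the greatest convex minorant of $U_z$.

The isometry $z(s)\mapsto-z(-s)$ replaces $\tau^\pm$ by $-\tau^\mp$ in both cases. So it suffices to consider lower limits.

*Step 2. Three elementary facts.*

(F1) Let $\hat U$ be the greatest convex minorant of $U_z$ on $\mathcal J$, where $\mathcal J$ is the line or a closed half-line, and let $\hat y=\hat U'$. Then
$$\int_{\mathcal J}(\hat y-s)^2\,ds\le\int_{\mathcal J}z^2\,ds.$$
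Indeed, $\hat y=y$ almost everywhere on $\{\hat U=U_z\}$. This set contains the finite end of $\mathcal J$, if there is one. On each complementary interval $\hat y$ is constant, and $\int(y-\hat y)(\hat y-s)=\int(U_z-\hat U)\ge0$.

(F2) If $U_z$ has a minimizer $v\ge x$, there are arbitrarily small $w$ for which all minimizers of $U_{z+w}$ exceed $x$. Take $w=-1-y$ on $(v,v+\epsilon)$, and $w=0$ elsewhere.

(F3) Let $v$ minimize $U_{z+w}$. Let $h\ge0$ be nonzero, bounded, nondecreasing on $(-\infty,v)$, and zero outside a bounded interval with right end $v$. Then
$$\|w\|\ge\|h\|^{-1}\int hy.$$
Indeed, $\int_t^v(y+w)\le0$ for all $t<v$, and $h$ is a positive mixture of indicators of the intervals $(t,v)$.

*Step 3. The basic limit for $T_1$.* Put $\kappa=\sqrt5-2$. Let $z\in\Omega^{\rm out}_{\rm bas}$, take $\mathcal J=R$, and put $\tau=\hat y(0+)$. Let $t_0$ be the largest point of $(-\infty,0]$ at which $\hat U=U_z$. Then $\hat y\ge\tau$ on $(t_0,\infty)$.

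For $A>2\tau$, take $w=(A-\hat y)_+$ on $(t_0,\infty)$, $w=A-y$ on $(t_0-\epsilon,t_0]$, and $w=0$ elsewhere. Then $\int_{t_0-\epsilon}^t(y+w-A)\ge0$ for all $t\ge t_0-\epsilon$. So $U_{z+w}(t)-At$ has a negative minimizer, and $\tau^-(z+w)\ge A$. Hence $\|w\|\ge1$. Letting $A\downarrow2\tau$ and $\epsilon\downarrow0$, we get
$$\int_{t_0}^\infty(2\tau-\hat y)_+^2\,ds\ge1 .$$
In particular $\tau>0$. By (F1),
$$\|z\|^2-\kappa\ge\int_{t_0}^\infty\big[(\hat y-s)^2-\kappa(2\tau-\hat y)_+^2\big]\,ds .$$
The integrand is nonnegative for $s<0$. For $s>0$, its minimum over $\hat y\ge\tau$ is attained at
$$y_*(s)=\begin{cases}\tau,&0<s\le(1+\kappa)\tau,\\ (s-2\kappa\tau)/(1-\kappa),&(1+\kappa)\tau\le s\le2\tau,\\ s,&s\ge2\tau.\end{cases}$$
The integral of this minimum over $s>0$ equals
$$\tau^3\Big[\frac{1+\kappa^3}3-\kappa(1+\kappa)-\frac{\kappa(1-\kappa)^2}3\Big]=\frac{\tau^3}3(1-4\kappa-\kappa^2)=0. \tag{6.4}$$
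Thus $\|z\|^2\ge\kappa$.

Conversely, let $y=y_*$ on $(0,\infty)$, $y=\tau$ on $(-\epsilon,0]$, and $y(s)=s$ elsewhere. This function is nondecreasing, so $\tau^\pm(z)=\tau$. Put $D^2=\int_0^\infty(2\tau-y_*)_+^2$. By (6.4), $\|z\|^2\to\kappa D^2$ as $\epsilon\to0$.

Suppose that $\tau^+(z+w)\ge2\tau$. Then $U_{z+w}(t)-2\tau t$ has a minimizer $v\le0$. The function $h=\min(\tau,(2\tau-y)_+)$ on $(v,\infty)$ is nonincreasing. As in (F3), $\int h(y+w-2\tau)\ge0$. Hence $\int hw\ge\|h\|^2$, and $\|w\|\ge\|h\|\ge D$.

So $z\in\Omega^{\rm in}_{\rm bas}$ whenever $D>1$. Choosing $\tau$ so that $D\downarrow1$ gives $\rho^2(\Omega^{\rm in}_{\rm bas})\le\kappa$.

*Step 4. The basic limit for $T_2$.* Let $z\in\Omega^{\rm out}_{\rm bas}$ and $\tau=\tau^+(z)$. If $\tau\le0$, then (F2) with $x=2\tau$ gives a contradiction. So $\tau>0$.

Take $\mathcal J=(-\infty,2\tau]$. Then $\hat y\le0$ to the left of $\tau$. For $w=-\hat y_+$ on $\mathcal J$, and $w=0$ elsewhere, we have $\int_t^{2\tau}(y+w)\le0$ for all $t\le2\tau$. Thus $U_{z+w}$ has a minimizer in $[2\tau,\infty)$. By (F2), $\int_\tau^{2\tau}\hat y_+^2\ge1$. Since $(x-s)^2-x^2/8\ge-s^2/7$ for all $x$, (F1) yields
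$$\|z\|^2-\frac18\ge\int_0^\tau s^2\,ds-\frac17\int_\tau^{2\tau}s^2\,ds=0 .$$

Conversely, let $y=-\epsilon$ on $(0,\tau)$, $y(s)=8s/7$ on $(\tau,2\tau)$, and $y(s)=s$ elsewhere. Then $\tau^\pm(z)=\tau$. Put $D^2=\int_\tau^{2\tau}y^2=64\tau^3/21$. As $\epsilon\to0$, $\|z\|^2\to8\tau^3/21=D^2/8$.

Suppose that $U_{z+w}$ has a minimizer $2\tau+v$ with $v\ge0$. Put $\lambda=16\tau/7$. Apply (F3) with $h=y$ on $(\tau,2\tau)$ and $h=\lambda$ on $[2\tau,2\tau+v)$. On the second interval $y\ge\lambda/2$. Therefore
$$\|w\|\ge\frac{D^2+\lambda^2v/2}{(D^2+\lambda^2v)^{1/2}}\ge D .$$
Letting $D\downarrow1$ gives $\rho^2(\Omega^{\rm in}_{\rm bas})\le1/8$.

*Step 5. The percentile problem.* Let $\Gamma$ be the set of $z$ for which $U_z$ has a nonnegative minimizer, and put $d(z)={\rm dist}(z,\Gamma)$.

For $T_1$, the inequality $\tau^-(z)>0$ means that $z\notin\Gamma$. The inequality $\tau^+(z)<0$ means that all minimizers of $U_z$ are positive. By (F2),
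$$\{d>1\}\subset\Omega^{\rm in}_{\rm per},\qquad\Omega^{\rm out}_{\rm per}\subset\{d\ge1\}.$$
For $T_2$ the same holds after reflection. The map $z(s)\mapsto tz(s/t)$, $t>0$, preserves $\Gamma$ and multiplies squared distances by $t^3$. It remains to prove that
$$\inf_{d(z)>0}\|z\|^2/d^2(z)=\kappa_0. \tag{6.5}$$

Let $N\ge0$ be a nonincreasing right-continuous function on $[0,\infty)$ with bounded support. Define
$$I(N)=\int_0^\infty2\lambda N\,d\lambda,\qquad v_N(\lambda)=\lambda^{-2}\int_\lambda^\infty2xN(x)\,dx,\qquad F(\lambda,v)=\int_0^v(\lambda/2-t)_+\,dt,$$
$$J(N)=I(N)+\frac{N(0)^3}3+\int_0^\infty\big[N^2(\lambda)+F(\lambda,v_N(\lambda))\big]\,d\lambda .$$
The map $N\mapsto tN(\cdot/t)$ multiplies both $I$ and $J$ by $t^3$.

Let $\lambda_0>0$ be the right end of the support of $N$. Then $v_N$ decreases strictly from $\infty$ to $0$ on $(0,\lambda_0]$. Denote its inverse by $\Lambda$, and put $M(t)=(\Lambda(t)/2-t)_+$. We shall use the identities
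$$\int_0^\infty F(\lambda,v_N(\lambda))\,d\lambda=\int_0^\infty M^2(t)\,dt, \tag{6.6}$$
$$\lambda v_N(\lambda)-\int_\lambda^\infty N(x)\,dx=\frac12\int_0^{v_N(\lambda)}\Lambda(t)\,dt,\qquad0<\lambda\le\lambda_0. \tag{6.7}$$
The first is Fubini's theorem. In the second, both sides vanish at $\lambda_0$. Both have derivative $\lambda v_N'/2$, because $v_N'=-2(v_N+N)/\lambda$.

*Step 6. If $d(z)>r>0$, then $\|z\|^2\ge J(N)$ for some $N$ with $I(N)=r^2$.* Take $\mathcal J=(-\infty,0]$. Let $N_1(\lambda)$ be the Lebesgue measure of $\{s<0:\hat y(s)>\lambda\}$. By (F1), applied on the set where $\hat y>0$,
$$\int_{-\infty}^0z^2\ge\int_0^\infty(2\lambda N_1+N_1^2)\,d\lambda+\frac{N_1(0)^3}3. \tag{6.8}$$

Subtracting $\hat y_+$ from $z$ on $\mathcal J$ gives a point of $\Gamma$. Hence $\int_0^\infty2\lambda N_1=\int_{\mathcal J}\hat y_+^2>r^2$. Choose $\lambda_0$ so that $N=N_1\chi(\lambda<\lambda_0)$ satisfies $I(N)=r^2$. Put $A=\int_{\lambda_0}^\infty N_1$.

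Fix $\lambda\le\lambda_0$ and put $v=v_N(\lambda)$. Take $w=-\min(\hat y_+,\lambda)$ on $\mathcal J$, $w=-\lambda$ on $(0,v)$, and $w=0$ elsewhere. Then
$$\|w\|^2=\int_0^\lambda2xN\,dx+\lambda^2v=r^2,$$
so $z+w\notin\Gamma$. For $t\le0$,
$$U_{z+w}(t)\ge-\int_{\mathcal J}(\hat y-\lambda)_+=-\int_\lambda^\infty N-A .$$
Since $z+w\notin\Gamma$, the value $U_{z+w}(v)=\int_0^v(y-\lambda)$ obeys the same lower bound. By (6.7),
$$\int_0^vz\ge\int_0^v(\Lambda(t)/2-t)\,dt-A\qquad\text{for all }v\ge0 .$$
Integrate this against the positive measure $-dM(v)$, whose mass is $\lambda_0/2$. We obtain $\int_0^\infty Mz\ge\int_0^\infty M^2-\lambda_0A/2$. Consequently
$$\int_0^\infty z^2\ge2\int_0^\infty Mz-\int_0^\infty M^2\ge\int_0^\infty M^2-\lambda_0A .$$
In (6.8), the range $\lambda>\lambda_0$ contributes at least $2\lambda_0A$. Adding the two bounds and using (6.6) gives $\|z\|^2\ge J(N)$.

*Step 7. The minimum of $J/I$ is $\kappa_0$.* Define
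$$N_*(\lambda)=u\ \text{ on }[0,\beta],\qquad N_*(\lambda)=1-\frac{3\lambda}4-\frac1{4\lambda}\ \text{ on }[\beta,1],\qquad N_*(\lambda)=0\ \text{ for }\lambda\ge1 .$$
This function is continuous, and it is nonincreasing because $\beta>1/\sqrt3$. Direct integration and (4.1) give
$$r_*^2:=I(N_*)=\beta(1-\beta^2)/4=\mu^2(\mu/2+u).$$
The function $v_*=v_{N_*}$ equals $r_*^2/\lambda^2-u$ on $(0,\beta]$ and $(1-\lambda)^2/(2\lambda)$ on $[\beta,1]$. Hence
$$L(\lambda):=(\lambda/2-v_*(\lambda))_+=\begin{cases}0,&\lambda\le\mu,\\ \lambda/2+u-r_*^2/\lambda^2,&\mu\le\lambda\le\beta,\\ 1-1/(2\lambda),&\beta\le\lambda\le1,\\ \lambda/2,&\lambda\ge1.\end{cases}$$
Put
$$K(x)=\int_0^xL(\lambda)\lambda^{-2}\,d\lambda,\qquad B(x)=N_*(x)+x\,(K(x)-K(1)).$$
Then $B=0$ on $[\beta,1]$ and $B\ge0$ on $[1,\infty)$.

On $[0,\beta]$ the function $B$ is convex, since $B''=L'/x\ge0$. Also $B(0)=u$, $B(\beta)=0$ and $\beta^2B'(\beta-)=(3\beta^2-1)/4$. Two integrations by parts give
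$$u^2+2\int_0^\beta B=u^2-\frac{3\beta^2-1}4+\int_\mu^\beta xL'(x)\,dx=\frac{4u^2+8u\mu+3\mu^2-1}4=0, \tag{6.9}$$
by the definition of $\mu$. By convexity, $B$ is first positive and then nonpositive on $[0,\beta]$. Therefore
$$u^2+2\int_0^xB\ge0,\qquad0\le x\le\beta. \tag{6.10}$$

Now let $I(N)=r_*^2$, which can be arranged by scaling. Put $\Delta=N-N_*$ and $\Delta_v=v_N-v_*$. Since $\int x\Delta(x)\,dx=0$, we have
$$\Delta_v(\lambda)=-2\int_0^1t\,\Delta(\lambda t)\,dt.$$
Minkowski's inequality gives the Hardy bound
$$\int\Delta_v^2\le\frac{16}9\int\Delta^2 .$$
The derivative $\partial F/\partial v$ is 1-Lipschitz in $v$, so
$$F(\lambda,v_N)\ge F(\lambda,v_*)+L\Delta_v-\Delta_v^2/2.$$
By Fubini's theorem, $\int L\Delta_v=\int2xK\Delta$. Using also the convexity of $N(0)^3$, we find
$$J(N)-J(N_*)\ge u^2\Delta(0)+2\int_0^\infty B\Delta+\Big(1-\frac89\Big)\int_0^\infty\Delta^2 .$$

On $[\beta,\infty)$ we have $B\Delta\ge0$, because $\Delta=N\ge0$ beyond 1. On $[0,\beta]$ the function $\Delta$ is nonincreasing. So, by (6.9) and (6.10),
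$$u^2\Delta(0)+2\int_0^\beta B\Delta=\int_{(0,\beta]}\Big(u^2+2\int_0^xB\Big)\,d(-\Delta)(x)\ge0 .$$
Thus $J(N)\ge J(N_*)$.

To evaluate the minimum, differentiate the identity $J(tN_*(\cdot/t))=t^3J(N_*)$ at $t=1$. This is legitimate because $N_*$ is Lipschitz and $L$ vanishes near $0$. The variation $\dot N=N_*-\lambda N_*'$ equals $u$ on $[0,\beta)$, vanishes beyond 1, and satisfies $\int2\lambda\dot N=3r_*^2$. By (6.9),
$$3J(N_*)=3(1+K(1))r_*^2+u^3+2\int B\dot N=3(1+K(1))r_*^2 .$$
Finally, the two expressions for $r_*^2$ give
$$K(1)=\int_\mu^\beta\Big(\frac1{2\lambda}+\frac u{\lambda^2}-\frac{r_*^2}{\lambda^4}\Big)d\lambda+\int_\beta^1\Big(\frac1{\lambda^2}-\frac1{2\lambda^3}\Big)d\lambda=\kappa_0-1 .$$
Together with Step 6, this proves that $\|z\|^2\ge\kappa_0d^2(z)$ for all $z$.

*Step 8. The bound is attained.* Let $\Lambda$ correspond to $N_*$. Define $y(s)=s$ for $s\le-u$, and $y(s)=\max(s,\Lambda(s)/2)$ for $s>0$. For $-u<s\le0$, let $y(s)\in[\beta,1]$ be the solution of $N_*(y(s))=-s$. Then (6.8) is an equality with $N_1=N_*$, and $z=M$ on $(0,\infty)$. By (6.6), $\|z\|^2=J(N_*)=\kappa_0r_*^2$.

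Suppose that $U_{z+w}$ has a minimizer $v\ge0$. Put $\lambda=\Lambda(v)$. Take $h=\min(y_+,\lambda)$ on $(-\infty,0)$ and $h=\lambda$ on $[0,v)$. Then $\|h\|^2=r_*^2$. By (6.7),
$$\int hy=\int_{-\infty}^0h^2+\lambda\int_\lambda^\infty N_*+\lambda\int_0^vy\ge\int_{-\infty}^0h^2+\lambda^2v=r_*^2 .$$
Now (F3) gives $\|w\|\ge r_*$. So $d(z)\ge r_*$, which proves (6.5). Theorem 2.1 completes the proof. ∎

*Proof of Theorem 4.2.* Let $\tau^+(z)=x>0$, and take $\mathcal J=R$. On $(0,x)$ we have $\hat y\ge x$ for $T_1$ and $\hat y\le0$ for $T_2$. In both cases (F1) gives $\|z\|^2\ge x^3/3$.

This bound is approached by functions with $\tau^-(z)=x$. Take $y=x$ on $(-\epsilon,x)$ for $T_1$, and $y=-\epsilon$ on $(0,x)$ for $T_2$, with $y(s)=s$ elsewhere.

Now apply (a) and (b) of Section 5 with $z=0$, and use reflection. Along every $0$-sequence the two normalized quantiles tend to $\pm3^{1/3}$. This covers $Q_n=P$. It also covers the bootstrap in probability, since $\Psi_n(\hat P_n)\to0$ in probability.

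So all the intervals have length asymptotic to $2\cdot3^{1/3}b_n$, where $b_n$ is proportional to $(a_n/n)^{1/3}$. Replacing $a_n$ by $a_n/\kappa$ and using Theorem 4.1 gives the remaining assertions. ∎

*Proof of Theorem 4.3.* Put $a=\log(1/\alpha)$. By Brownian scaling we may replace $t^2$ by $t^2/2$ and $W_j$ by $W_j/\sqrt{2a}$. This multiplies $S_1$ and $S_2$ by the same constant.

The processes $W_j(t)/(\sqrt{2a}\,\omega(t))$ satisfy (5.3) and (5.4) with speed $a$. This is Schilder's theorem for a Gaussian measure on a separable Banach space (Deuschel and Stroock (1989), Section 3.4). The minimizers satisfy A2 with the functions $\tau^\pm$ of $T_2$.

Steps 2 and 3 of the proof of Theorem 2.1 use nothing else. Their conclusions are strict inequalities that hold for every choice of quantiles, so they apply to the two events in the theorem. The constants were computed in the proof of Theorem 4.1. ∎

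*Proof of Theorem 4.4.* Apply Lemma 6.1 with $\varsigma=1$ and $f'_t=0$. By (6.2), D2 and $1/n=o(\delta_n^2)$, condition A2 holds with $b_n=\delta_n$. Here $\tau^-(z)$ and $\tau^+(z)$ are the extreme values of $l^\top t$ over the maximizers of
$$\langle z,e_t\rangle-t^\top\Sigma t/2 .$$

The kernel in D2 is homogeneous of degree one. So, for $\lambda>0$, the rule $O_\lambda e_t=\lambda^{-1/2}e_{\lambda t}$ defines a unitary operator on $H$, and
$$\tau^\pm(\lambda^{3/2}O_\lambda z)=\lambda\tau^\pm(z). \tag{6.11}$$
Hence $\tau^+(z)\le M\|z\|^{2/3}$, where $M=\sup_{\|z\|\le1}\tau^+(z)<\infty$.

Fix $t_0\ne0$. By D3, the maximizers for $z=Ae_{t_0}$, $A>0$, satisfy $t^\top\Sigma t\le t_0^\top\Sigma t_0$, and they tend to $t_0$ as $A\to\infty$. Thus $M>0$, and $\tau^+$ also takes negative values. By (6.11) it does so arbitrarily near $0$. Therefore no $z$ with $\|z\|<1$ belongs to $\Omega^{\rm out}_{\rm per}$, which proves the percentile bound.

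Next, let $t_0$ be a maximizer for $z$ with $l^\top t_0=\tau^+(z)>0$. By D3, every maximizer for $z+\epsilon e_{t_0}$ has the form $\lambda t_0$ with $\lambda\ge1$. Hence $\tau^-(z+\epsilon e_{t_0})\ge\tau^+(z)$. With (6.11), this gives
$$\sup_{\|z\|\le R}\tau^-(z)=MR^{2/3}.$$
If $R>(2^{3/2}-1)^{-1}$, then $M(R+r)^{2/3}<2MR^{2/3}$ for some $r>1$. So $\Omega^{\rm in}_{\rm bas}$ contains a point of norm at most $R$. Theorem 2.1 completes the proof. ∎

**References**

1. Abrevaya, J. and Huang, J. (2005) On the bootstrap of the maximum score estimator. Econometrica 73 1175–1204.
2. Arcones, M.A. (2003) Moderate deviations of empirical processes. In Stochastic Inequalities and Applications, Birkhäuser, Basel, 189–212.
3. Barbe, P. and Bertail, P. (1995) The Weighted Bootstrap. Springer, New York.
4. Bousquet, O. (2002) A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math. Acad. Sci. Paris 334 495–500.
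5. Cattaneo, M.D., Jansson, M. and Nagasawa, K. (2020) Bootstrap-based inference for cube root asymptotics. Econometrica 88 2203–2219.
6. Chaganty, N.R. (1997) Large deviations for joint distributions and statistical applications. Sankhyā A 59 147–166.
7. Chakraborty, M. and Ghosal, S. (2021) Coverage of credible intervals in nonparametric monotone regression. Ann. Statist. 49 1011–1028.
8. Dembo, A. and Zeitouni, O. (1998) Large Deviations Techniques and Applications, 2nd ed. Springer, New York.
9. Deuschel, J.-D. and Stroock, D.W. (1989) Large Deviations. Academic Press, Boston.
10. Dümbgen, L. (1993) On nondifferentiable functions and the bootstrap. Probab. Theory Related Fields 95 125–140.
11. Ermakov, M.S. (1996) On large and moderate large deviations of empirical bootstrap measure. WIAS Preprint 271, Berlin.
12. Ermakov, M.S. (2015) Large deviation principle for moderate deviation probabilities of bootstrap empirical measures. J. Math. Sci. 204 90–115.
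13. Fang, Z. and Santos, A. (2019) Inference on directionally differentiable functions. Rev. Econ. Stud. 86 377–412.
14. Gao, F., Xiong, J. and Zhao, X. (2018) Moderate deviations and nonparametric inference for monotone functions. Ann. Statist. 46 1225–1254.
15. Groeneboom, P. and Jongbloed, G. (2014) Nonparametric Estimation under Shape Constraints. Cambridge University Press.
16. Groeneboom, P. and Jongbloed, G. (2023) Credible intervals and bootstrap confidence intervals in monotone regression. arXiv:2307.16168.
17. Kim, J. and Pollard, D. (1990) Cube root asymptotics. Ann. Statist. 18 191–219.
18. Kosorok, M.R. (2008) Bootstrapping the Grenander estimator. IMS Collections 1 282–292.
19. Léger, C. and MacGibbon, B. (2006) On the bootstrap in cube root asymptotics. Canad. J. Statist. 34 29–44.
20. Robinson, J. and Skovgaard, I.M. (1998) Bounds for probabilities of small relative errors for empirical saddlepoint and bootstrap tail approximations. Ann. Statist. 26 2369–2394.
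21. Sen, B., Banerjee, M. and Woodroofe, M. (2010) Inconsistency of bootstrap: the Grenander estimator. Ann. Statist. 38 1953–1977.
22. van der Vaart, A.W. and Wellner, J.A. (1996) Weak Convergence and Empirical Processes. Springer, New York.
23. Wu, L. (1994) Large deviations, moderate deviations and LIL for empirical processes. Ann. Probab. 22 17–27.
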